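# Several square deals at once – the exact phase transition for tensor recovery with crossing matricizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of even order can be reshaped into a square matrix in several ways, and a tensor of low rank has low rank in all of them. Kliesch, Szarek and Jung proposed to recover such tensors by combining the corresponding nuclear norms. They proved a lower bound on the number of Gaussian measurements and asked for tight upper bounds.

We determine the phase transition asymptotically, for every even order and every family of at least two square matricizations. For sums of random product tensors we obtain the whole transition curve, from rank one to ranks proportional to the side length of the matrices. For arbitrary tensors of sublinear multilinear rank the threshold is the value of an explicit convex program. For example, a product tensor of order four needs $6n^2$ measurements with one matricization, about $1.759\,n^2$ with two and about $1.606\,n^2$ with three. We also find the sharp condition under which a Gaussian tensor is a sum of tensors with prescribed spectral norms in different matricizations.

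## 1 Introduction

For the $\ell_1$-norm and the nuclear norm, the number of Gaussian measurements needed for convex recovery is known with its exact constant. These computations rely on a closed formula for the projection onto the subdifferential. For a signal with several structures one has to project onto a Minkowski sum of subdifferentials instead. The summands have no common singular vectors, and no closed formula is available. In this work we compute this projection asymptotically for nuclear norms of different square matricizations.

### 1.1 Problem statement

Let $V=(\mathbb R^n)^{\otimes L}$ with $L=2h\ge4$, and put $N=n^h$ and $d=N^2$. For $b\subset[L]$ let $X^b$ be the matricization of $X$ whose rows are indexed by the modes in $b$. Its nuclear and spectral norms are $\|X\|_1^b$ and $\|X\|_\infty^b$. A norm without a subscript is Euclidean.

We fix a family $\mathcal B$ of $k\ge2$ subsets of size $h$, no two of them equal or complementary. Any two members *cross*: each of $b,b^c$ meets each of $b',b'^c$.

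Given a signal $X_0\ne0$ and a standard Gaussian map $\mathcal A:V\to\mathbb R^m$, one minimizes
$$\max_{b\in\mathcal B}\frac{\|X\|_1^b}{\|X_0\|_1^b}\qquad\text{or}\qquad\sum_{b\in\mathcal B}\lambda_b\|X\|_1^b$$
subject to $\mathcal A(X)=\mathcal A(X_0)$. Let $\partial_b$ be the subdifferential of $\|\cdot\|_1^b$ at $X_0$, and let $G\in V$ be standard Gaussian. The statistical dimensions of the two descent cones are [1, Section 2.3]
$$\delta_{\max}=\mathbb E_G\operatorname{dist}\Big(G,\sum_b\operatorname{cone}\partial_b\Big)^2\ \le\ \delta_{\rm sum}(\lambda)=\mathbb E_G\operatorname{dist}\Big(G,\operatorname{cone}\sum_b\lambda_b\partial_b\Big)^2 .$$
If the statistical dimension $\delta$ tends to infinity, the probability of exact recovery tends to one for $m\ge(1+\varepsilon)\delta$ and to zero for $m\le(1-\varepsilon)\delta$ [2, Theorem 7.1]. Our task is therefore to compute $\delta_{\max}$ and $\delta_{\rm sum}$.

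### 1.2 Related work

Sums of nuclear norms were suggested for tensor recovery in [3], among other works. Mu et al. [4] showed that a single square matricization, the "square deal", has a better scaling than any sum over single-mode matricizations. For one matricization the exact threshold is that of matrix recovery [2, 6, 7]. It is $(6+o(1))rN$ for rank $r=o(N)$.

General lower bounds for combined norms were given in [4, 5]. Kliesch, Szarek and Jung [1] introduced the maximum over several square matricizations. For product tensors their lower bound is $N-2$, and their experiments for $L=4$, $k=3$ suggested a threshold near $2N$. As far as we know, the published bounds leave the constant between $1$ and $6$.

Our methods have several predecessors.

- Rearranging the entries of a Wishart matrix produces the spectrum of a Gaussian matrix [8, 9].
- We expand random tensors in graph matrices [10]. Jones and Pesenti [11] used the corresponding vectors to analyze iterative algorithms.
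- The closest precedent for Section 2 is the work of Potechin and Xu [12] on the Lovász theta function, continued in [13]. They build an optimal solution by applying a spectral function to a recursively defined sum of freely independent graph matrices.
- Removing the linear part of each projection before passing it on is the idea behind orthogonal and vector approximate message passing [14, 15].

### 1.3 Contributions and outline

In Section 2 we show that the nonlinear part of a projection in one matricization behaves like an independent Gaussian matrix in every crossing one. This holds although all matricizations share the same signal. A contraction argument then solves the projection problem.

Section 3 treats sums of $r\sim\rho N$ random product tensors. Theorem 5 gives the limit of $\delta_{\max}/d$ for every $\rho\in(0,1)$ in terms of one scalar equation. The unweighted sum of norms has the same limit.

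Section 4 treats ranks $o(N)$. There an error of order $o(d)$ could exceed the statistical dimension itself, so we need an exact splitting of $G$. Theorem 8 provides it under a sharp condition. Theorem 10 gives the threshold for every tensor of multilinear rank $o(n)$, and Corollary 11 gives the constants quoted in the abstract.

## 2 Projections in crossing matricizations

### 2.1 Setting and preliminaries

Throughout, $L$ and $\mathcal B$ are fixed and $n\to\infty$. "W.h.p." means with probability tending to one.

For orthogonal projections $P,Q$ on the modes $b$ and $b^c$, let $\Pi^b_{P,Q}$ be the orthogonal projection of $V$ given by $Y^b\mapsto Y^b-(1-P)Y^b(1-Q)$. We call it $T_b$ when $P,Q$ project onto the column and row spaces of $X_0^b$. Let $E_b$ be obtained from $X_0^b$ by replacing its nonzero singular values by one. Then
$$\partial_b=\{E_b+W:\ T_bW=0,\ \|W\|_\infty^b\le1\}.$$
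The set $K_b:=\sqrt N\,\partial_b$ lies in the ball of radius $\sqrt d$.

The *random model* of rank $r$ is
$$X_0=\sum_{j=1}^r a_j^1\otimes\dots\otimes a_j^L ,\tag{1}$$
where the $a_j^\ell\in\mathbb R^n$ are standard Gaussian and independent of each other and of $G$. In this section we treat two cases together.

- $X_0$ follows (1) with $r/N\to\rho\in(0,1)$. We put $\hat X=\sqrt d\,X_0/\|X_0\|$ and
$$\gamma=\lim\frac{\|AA'^{\top}\|_1}{\sqrt N\,\|AA'^{\top}\|}=\sqrt\rho\int\sqrt x\;d(\pi_\rho\boxtimes\pi_\rho)(x).$$
Here $A,A'$ are independent Gaussian $N\times r$ matrices, and $\pi_\rho$ is the Marchenko–Pastur law with ratio $\rho$ and mean one. Thus $0<\gamma^2\le\rho$.
- $X_0=0$. We put $\rho=\gamma=0$ and $\hat X=0$, and omit all objects below that involve the $a_j^\ell$.

Let $\mu$ be the measure with density $\pi^{-1}\sqrt{4(1-\rho)-s^2}$ on $[0,2\sqrt{1-\rho}]$. Define
$$p(t)=\int s\min(s,t)\,d\mu(s),\qquad \omega(t)=\int(s-t)_+\,d\mu(s)-(\rho-\gamma^2)\,t ,\tag{2}$$
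and, where $p<1$,
$$\varphi=p(1-p)-t\omega,\qquad \nu=\frac{\varphi}{(1-p)^2+\varphi}.$$
Lemma 3 will show that $\varphi\ge0$. Direct substitution gives
$$\frac{p-\nu}{1-\nu}=\frac{t\omega}{1-p}.\tag{3}$$
In particular, $\nu<p$ whenever $t\omega>0$.

### 2.2 Diagrams

Our graphs have *ordinary* vertices of types $1,\dots,L$ and weight $1$, and vertices of type $*$ and weight $h$. We write $\operatorname{wt}$ for total weight. An edge is either a set of $L$ ordinary vertices, one of each type, or a pair consisting of a $*$-vertex and an ordinary vertex. Two vertices are adjacent if they share an edge.

A *labelling* gives ordinary vertices labels in $[n]$ and $*$-vertices labels in $[r]$, injectively on each type. Each edge then selects an entry of $G$ or of some $a_j^\ell$. Distinct edges select independent variables.

For $|c|=h$, a *terminal* of type $c$ is a set containing one vertex of each type in $c$. A terminal of type $*$ is a single $*$-vertex. Every terminal has weight $h$ and contains no edge. A graph $\alpha$ with disjoint terminals $u,v$ defines the matrix
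$$M_\alpha(x,y)=n^{-(\operatorname{wt}(\alpha)-h)/2}\sum_{\substack{\text{labellings with}\\ u\mapsto x,\ v\mapsto y}}\ \prod_{\text{edges}}(\text{selected variable}).$$

A *diagram* is a graph with $L$ roots, one of each ordinary type. Let $R_c$ be the set of roots with types in $c$. With terminals $R_b,R_{b^c}$, the matrix $\sqrt N M_\alpha$ is the $b$-matricization of a tensor $Z_\alpha$ that does not depend on $b$.

The diagram $\mathsf g$ is a single edge on the roots, so $Z_{\mathsf g}=G$. The diagram $\mathsf x$ has one $*$-vertex joined to all roots, so $Z_{\mathsf x}=X_0/\sqrt N$. A *half-star* is a terminal of type $*$ joined to all vertices of a terminal of type $c$.

We define the following classes by simultaneous recursion over $b\in\mathcal B$.

- The *$b$-letters* are the half-stars for $c=b$ and $c=b^c$, together with $\mathsf g$ and all $b'$-composites with $b'\ne b$, the latter two with terminals $R_b,R_{b^c}$. Each letter may be read in either direction.
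- A *$b$-chain* consists of one or more $b$-letters glued end to end along terminals of equal type, and otherwise disjoint. The glued terminals are its *junctions*.
- A *$b$-composite* is a $b$-chain from type $b$ to type $b^c$ with at least three letters, regarded as a diagram.

The only two-letter chain from $b$ to $b^c$ is $\mathsf x$. This is how the matricizations share the signal.

**Lemma 1 (Separators).** *Let $\beta$ be a $b$-chain from $u$ to $v$.*

*(a) $\beta$ is connected. Every vertex outside $v$ can be reached from $u$ without meeting $v$, and likewise with $u$ and $v$ exchanged.*

*(b) The sets of weight at most $h$ that meet every path from $u$ to $v$ are exactly $u$, $v$ and the junctions.*

*Proof.* We use induction along the construction.

(a) We claim that the non-root vertices of a composite form a connected set adjacent to every root. Suppose this holds for the composites used as letters. Then in each letter, any vertex of one terminal is linked to any vertex of the other, either directly or through non-terminal vertices. Each non-terminal vertex is linked to every terminal vertex in the same way. This gives (a). Since a composite has at least two junctions, it also gives the claim for the new composite.

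(b) Terminals and junctions clearly meet every path. Conversely, a set $S$ of weight at most $h$ consists of at most $h$ ordinary vertices or of one $*$-vertex.

Suppose first that $S$ is ordinary. For chains with at least two letters we prove:

($*$) If $S$ is not a junction, all terminal and junction vertices outside $S$ lie in one component of $\beta-S$. If $S$ is a junction, each of the two terminals lies in one component.

Call a letter *intact* if its terminal vertices outside $S$ remain connected within the letter after $S$ is removed. Half-stars and $\mathsf g$ are always intact. By induction, a $b'$-composite is intact unless $S$ is one of its own junctions. In that exceptional case all other letters are disjoint from $S$. The root sets $R_{b'}$ and $R_{b'^c}$ of the exceptional letter each remain connected, and each meets both $R_b$ and $R_{b^c}$. A neighbouring letter therefore links them. Since every junction other than $S$ has a vertex outside $S$, statement ($*$) follows.

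This proves (b) for chains with at least two letters. For a single letter, (b) is clear if the letter is intact. Otherwise $R_{b'}$ provides a path avoiding $S$.

Finally, let $S$ be a $*$-vertex that is neither a terminal nor a junction. It is a non-root vertex of one letter, which is a $b'$-composite. The first and last letters of this composite are disjoint, so one of them misses $S$. Hence $R_{b'}$ or $R_{b'^c}$ stays connected and provides a path across the composite. The other letters of $\beta$ are connected, so $S$ does not separate. ∎

By (b), the number of letters of a $b$-chain is an isomorphism invariant. In particular, $\mathsf g$, $\mathsf x$ and the classes of composites for different $b$ are mutually non-isomorphic.

### 2.3 A multiplication rule

For random matrices we write $M\approx M'$ if $\mathbb E\|M-M'\|^2=o(N)$. For tensors, which carry an extra factor $\sqrt N$, the same symbol means a mean squared error $o(d)$. The reversal of $\alpha$ is denoted by $\alpha^\top$.

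**Lemma 2 (Multiplication by a letter).** *Let $\alpha$ be a $b$-letter from $u$ to $v$, and let $\beta=\beta_1\beta'$ be a $b$-chain from $v$ to $w$ with first letter $\beta_1$. Then*
$$M_\alpha M_\beta\approx M_{\alpha\beta}+\kappa(\alpha,\beta_1)\,M_{\beta'},$$
*where $M_{\beta'}$ is the identity if $\beta'$ is empty. The constant does not depend on $\beta'$, and it vanishes unless $\beta_1\cong\alpha^\top$.*

*Proof.* Split the product according to which vertices of $\alpha$ and $\beta$ coincide in type and label. Identify these vertices, and call the set of common vertices $C\supset v$. A common edge contributes $\xi^2=1+(\xi^2-1)$ for a standard Gaussian $\xi$. Expand, and call the edge *erased* if the term $1$ is chosen. This gives a bounded number of terms.

Fix a term. Let $I$ be the set of vertices outside $u\cup w$ all of whose edges are erased. Then $I\subset C$, and we put $S=C\setminus I$. Summing over the labels of $I$ gives a factor $O(n^{\operatorname{wt}(I)})$. In each matrix entry, every remaining Hermite monomial is orthogonal to all but $O(1)$ of the others. The expected squared norm of the term is therefore at most a constant times
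$$n^{2h-\operatorname{wt}(\alpha)-\operatorname{wt}(\beta)}\cdot n^{2\operatorname{wt}(I)}\cdot n^{\operatorname{wt}(\alpha)+\operatorname{wt}(\beta)-\operatorname{wt}(C)-\operatorname{wt}(I)}=n^{2h-\operatorname{wt}(S)} .$$
So only terms with $\operatorname{wt}(S)\le h$ matter.

All neighbours of a vertex in $I$ lie in $C$. A path from $v$ to $u$ in $\alpha$ starts in $C$ and ends outside $I$, so it meets $S$. Lemma 1(b) leaves two cases.

If $S=v$, then $I$ is empty. Otherwise a path from $I$ to $u$ avoiding $v$, which exists by Lemma 1(a), would stay in $I$. Thus $C=v$, and the term is $M_{\alpha\beta}$.

If $S=u$, then $v\subset I$, and Lemma 1(a) gives $I=\alpha\setminus u$. Hence $\alpha$ is a subgraph of $\beta$ and contains every edge of $\beta$ that meets $I$. Since $w\cap I=\emptyset$, the set $u$ separates $v$ from $w$ in $\beta$. It is therefore a junction or $w$, and $\alpha^\top$ is the initial part of $\beta$ up to $u$. As $\alpha$ has no junction, this part is $\beta_1$.

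Conversely, each isomorphism $\alpha^\top\to\beta_1$ gives one such term. If $I$ contains $j$ vertices of type $*$, it has $(\rho^j+o(1))n^{\operatorname{wt}(\alpha)-h}$ labellings. The term then equals $(\rho^j+o(1))M_{\beta'}$. ∎

Let $\mathcal H$ be the completion of the span of $\mathsf g$, $\mathsf x$ and all composites, taken up to isomorphism, under
$$\langle\alpha,\beta\rangle=\lim d^{-1}\,\mathbb E\langle Z_\alpha,Z_\beta\rangle .$$
Non-isomorphic diagrams are orthogonal, because in each entry they have no monomial in common. A diagram $\alpha$ with $j$ vertices of type $*$ has squared norm $\rho^j|\operatorname{Aut}\alpha|$. Hence
$$\mathcal H=\mathbb R\mathsf g\oplus\mathbb R\mathsf x\oplus\bigoplus_{b\in\mathcal B}\mathcal H_b ,$$
where $\mathcal H_b$ is the closed span of the $b$-composites.

We extend $Z$ linearly. A sequence of random tensors $Y$ *represents* $\xi\in\mathcal H$ if $\limsup_n d^{-1}\mathbb E\|Y-Z_{\xi'}\|^2\to0$ as finite combinations $\xi'$ tend to $\xi$. Every $\xi$ has a representative, by a diagonal argument.

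If $Y,Y'$ represent $\xi,\xi'$, then
$$d^{-1}\langle Y,Y'\rangle\to\langle\xi,\xi'\rangle\quad\text{in }L^1.\tag{4}$$
It suffices to check this for diagrams. Every diagram except $\mathsf x$ is a $b$-letter for some $b$, and every diagram is a $b$-chain for all $b$. So we can take the trace in Lemma 2, where nonempty chains have zero diagonal because labellings are injective. The remaining case is the elementary fact that $\|X_0\|^2/(rd)\to1$ in $L^1$. This also shows that $\hat X$ represents $\hat{\mathsf x}:=\mathsf x/\sqrt\rho$.

### 2.4 One projection

**Lemma 3 (Linear and nonlinear part).** *Let $Y$ represent $\xi\in\mathcal H$, where $\xi$ is orthogonal to $\mathsf x$ and $\mathcal H_b$, and $\|\xi\|=\sigma>0$. For $t>0$, the projection of $Y$ onto $\sigma tK_b$ represents*
$$p(t)\,\xi+\sigma t\gamma\,\hat{\mathsf x}+\zeta_b(\xi),\qquad\text{where }\ \zeta_b(\xi)\in\mathcal H_b,\quad\|\zeta_b(\xi)\|^2=\sigma^2\varphi(t).$$
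*For two such elements $\xi,\xi'$ of equal norm,*
$$\|\zeta_b(\xi)-\zeta_b(\xi')\|^2\le p(1-p)\,\|\xi-\xi'\|^2.\tag{5}$$

*Proof.* Projections are nonexpansive, so we may assume that $\xi$ is a finite combination of $b$-letters. Let $W=M_\xi$, and let $A,A'$ be the $N\times r$ matrices of the two half-stars. Then $AA'^\top=X_0^b/N$. We regard $W,A,A'$ and their transposes as the six off-diagonal blocks of a matrix with block indices $b,b^c,*$.

*Step 1: limiting operators.* A composable word in these six symbols defines a linear combination of chains. We include three empty words for the identity blocks. Let $\mathcal F$ be the completion of the span of all words under the inner product $\lim N^{-1}\mathbb E\langle\cdot,\cdot\rangle$ of their matrices. Representatives are defined as for $\mathcal H$.

By Lemma 2, left multiplication by a symbol $C$ acts on words as
$$s(C)=(\text{prefix }C)+\kappa_C\cdot(\text{delete a leading }C^\top).$$
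Taking the expected trace of $CC^\top$ gives $\kappa_W=\kappa_{W^\top}=\sigma^2$, $\kappa_A=\kappa_{A'}=\rho$ and $\kappa_{A^\top}=\kappa_{A'^\top}=1$.

Words of different lengths are orthogonal, and $s(C^\top)$ is adjoint to $s(C)$. So for words $\chi,\chi'$ to which $C,C'$ can be prefixed,
$$\langle C\chi,C'\chi'\rangle=\mathbf 1_{C=C'}\,\kappa_{C^\top}\langle\chi,\chi'\rangle .$$
Hence the operators $s(C)$ are bounded. Moreover, $\mathcal F$ and the $s(C)$ depend only on $\sigma$ and $\rho$.

The same construction applies for $L=2$ with one matricization and $\xi=\sigma\mathsf g$. There $W,A,A'$ are independent Gaussian matrices. We call this the *Gaussian model*.

*Step 2: bounded functions.* Say that a uniformly bounded sequence of random matrices *acts as* an operator $a$ if left multiplication by it turns representatives of any $\chi\in\mathcal F$ into representatives of $a\chi$. This property is preserved by sums, products and uniform limits.

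Let $H=C+C^\top$ and $s=s(C)+s(C^\top)$. For finite $\chi$ we have $(H\pm i)M_\chi\approx M_{(s\pm i)\chi}$. Multiply by the contraction $(H\pm i)^{-1}$. Since the vectors $(s\pm i)\chi$ are dense in the complexification of $\mathcal F$, the matrix $(H\pm i)^{-1}$ acts as $(s\pm i)^{-1}$. By Stone–Weierstrass, $f(H)$ acts as $f(s)$ for every $f\in C_0(\mathbb R)$.

Choose $f$ odd and equal to the identity on $[-\|s\|,\|s\|]$. The corresponding block $\tilde C$ of $f(H)$ is bounded and acts as $s(C)$. Applying this to empty words gives $\tilde W\approx W$ and $\tilde A\tilde A'^\top\approx X_0^b/N$.

*Step 3: the projection.* Let $\operatorname{clip}_\tau$ replace each singular value $s$ by $\min(s,\tau)$. This map is nonexpansive, and on bounded matrices it is a uniform limit of polynomials. With $\tau=\sigma t$, the projection in the lemma is $\sqrt N$ times
$$\tau E_b+\operatorname{clip}_\tau\big((1-E_bE_b^\top)\,W\,(1-E_b^\top E_b)\big).\tag{6}$$

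Put $s_0=(1-\sqrt\rho)^2$ and $E'=s_0^{-1}\operatorname{clip}_{s_0}(X_0^b/N)$. In the Gaussian model, the $r$ nonzero singular values of $AA'^\top$ are at least $s_0-o(1)$ w.h.p. By Step 2, $\mathbb E\|E'\|^2=r+o(N)$ in our model as well. Since $\|E_b-E'\|^2\le r-\|E'\|^2$, we obtain $E_b\approx E'$.

We may thus replace $W$ by $\tilde W$ and $E_b$ by $s_0^{-1}\operatorname{clip}_{s_0}(\tilde A\tilde A'^\top)$ in (6). It follows that (6) represents the same element of $\mathcal F$ as in the Gaussian model. This element lies in the closed span of the words from $b$ to $b^c$. These words are $\xi$, $\mathsf x$, and longer words, which belong to $\mathcal H_b$.

In the Gaussian model $W$ is independent of $E_b$, and the argument of the clip is a Gaussian block of size $N-r$. Its singular values divided by $\sigma$, each with mass $1/N$, converge to $\mu$. So the represented element has inner product $\sigma^2p$ with $\xi$ and $\tau\gamma$ with $\hat{\mathsf x}$. Its squared norm is
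$$\sigma^2\Big(\rho t^2+\int\min(s,t)^2\,d\mu\Big)=\sigma^2(p-t\omega+\gamma^2t^2).$$
Pythagoras' theorem gives $\|\zeta_b(\xi)\|^2=\sigma^2\varphi$.

Finally, projections onto convex sets are firmly nonexpansive. In the limit this reads
$$p^2\|\xi-\xi'\|^2+\|\zeta_b(\xi)-\zeta_b(\xi')\|^2\le p\,\|\xi-\xi'\|^2,$$
which is (5). ∎

The quantity $d^{-1}\langle Z,\hat X\rangle$ has the same value for all $Z\in K_b$. By Lemma 3 and (4), this value tends to $\gamma$.

### 2.5 All projections at once

**Proposition 4 (Primal–dual pair).** *Let $t_b>0$ for $b\in\mathcal B$, and write $p_b=p(t_b)$ and $\nu_b=\nu(t_b)$. Assume that $\omega(t_b)>0$ for all $b$ and that $\sum_bp_b<1$. Put*
$$\Gamma=\Big(1-\sum_b\nu_b\Big)^{-1},\qquad \tau_b=t_b\sqrt{\Gamma(1-\nu_b)}.\tag{7}$$
*Then there are random tensors $Y$ and $Z_b\in\tau_bK_b$ with*
$$G-\sum_bZ_b\approx\Big(1-\sum_bp_b\Big)Y-\gamma\Big(\sum_b\tau_b\Big)\hat X .\tag{8}$$
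*After division by $d$, the quantities $\langle Y,G\rangle$, $\|Y\|^2$ and $\langle Y,\hat X\rangle$ tend in $L^1$ to $1$, $\Gamma$ and $0$. In the same sense, both $\langle Y,Z_b\rangle$ and $\max_{Z\in\tau_bK_b}\langle Y,Z\rangle$ tend to $\Gamma(p_b-\nu_b)$.*

*Proof.* By (3), $\Gamma$ is positive and finite. Consider tuples $(y_b)$ with $y_b\in\mathcal H_b$ and $\|y_b\|^2=\Gamma\nu_b$. For such a tuple, the element
$$\xi_b=\mathsf g-\sum_{b'\ne b}y_{b'}$$
is orthogonal to $\mathsf x$ and $\mathcal H_b$, and its squared norm is $\Gamma(1-\nu_b)$. Using Lemma 3 with parameter $t_b$, define
$$y_b^+=\frac{\zeta_b(\xi_b)}{1-p_b}.$$
Then $\|y_b^+\|^2=\Gamma(1-\nu_b)\varphi(t_b)/(1-p_b)^2=\Gamma\nu_b$. So the update maps this product of spheres to itself.

For two tuples, (5) and the orthogonality of the spaces $\mathcal H_b$ give
$$\frac{\|y_b^+-\tilde y_b^+\|^2}{p_b}\le\frac{\sum_{b'\ne b}p_{b'}}{1-p_b}\ \max_{b'}\frac{\|y_{b'}-\tilde y_{b'}\|^2}{p_{b'}} .$$
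The prefactor is less than one, so Banach's theorem yields a fixed point.

At the fixed point put $\eta=\mathsf g-\sum_by_b$, so that $\xi_b=\eta+y_b$. Let $Y$ and $Y_b$ represent $\eta$ and $\xi_b$, and let $Z_b$ be the projection of $Y_b$ onto $\tau_bK_b$. By Lemma 3, $Z_b$ represents
$$p_b\eta+y_b+\tau_b\gamma\hat{\mathsf x}.$$
Summing over $b$ gives (8), and (4) gives the inner products.

The functional $\langle Y_b-Z_b+\tau_b\gamma\hat X,\cdot\rangle$ is maximized on $\tau_bK_b$ at $Z_b$, because $\langle\hat X,\cdot\rangle$ is constant there. Also $Y_b-Z_b+\tau_b\gamma\hat X\approx(1-p_b)Y$. Since $K_b$ has radius at most $\sqrt d$, the claim about the maximum follows. ∎

## 3 Random tensors of extensive rank

Consider the interval of $t\ge0$ on which both $1-kp(t)$ and $\omega(t)$ are positive. On it, $(1-kp)\omega/(1-p)$ decreases continuously from a positive value to zero. So the interval contains exactly one solution $t_*$ of
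$$\big(1-kp(t)\big)\,\omega(t)=k\gamma^2\,t\,\big(1-p(t)\big).\tag{9}$$

**Theorem 5 (The phase transition curve).** *Let $X_0$ follow the random model (1) with $r/N\to\rho\in(0,1)$. Then, in probability,*
$$\frac{\delta_{\max}}d\to1-k\,p(t_*)\qquad\text{and}\qquad\frac{\delta_{\rm sum}(1,\dots,1)}d\to1-k\,p(t_*).$$

*Proof.* Apply Proposition 4 with all $t_b=t_*$. Write $\tau$ for the common value of the $\tau_b$, and put $R=G-\sum_bZ_b$. By (8), both $d^{-1}\langle R,Z_b\rangle$ and $d^{-1}\max_{Z\in\tau K_b}\langle R,Z\rangle$ tend to
$$(1-kp)\,\Gamma(p-\nu)-k\tau^2\gamma^2=\Gamma(1-\nu)\,t_*\Big(\frac{(1-kp)\,\omega}{1-p}-k\gamma^2t_*\Big)=0.\tag{10}$$
Here we used (3), (7) and (9). Hence $\|R\|^2/d$ has the same limit as $\langle R,G\rangle/d$, which is $1-kp$. As $\sum_bZ_b\in\operatorname{cone}\sum_b\partial_b$, this gives the upper bound for both squared distances.

For the lower bound, let $C\in\sum_b\lambda_bK_b$ with $\lambda\ge0$ and $\|G-C\|\le\|G\|$. Pairing $C$ with $\hat X$ shows that w.h.p. every such point has $\sum_b\lambda_b\le3/\gamma$. By (10), $\langle R,C\rangle\le o(d)$ in probability, uniformly over these points. Therefore
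$$\|G-C\|\ge\frac{\langle R,G-C\rangle}{\|R\|}\ge\big(\sqrt{1-kp}-o(1)\big)\sqrt d .$$

Both squared distances, divided by $d$, thus tend to $1-kp$ in probability. They are dominated by $\|G\|^2/d$, so they converge in $L^1$. The same then holds for their conditional expectations given $X_0$. ∎

The curve depends on $L$ and $\mathcal B$ only through $k$. As a check, setting $k=1$ turns (9) into $\int(s-t)_+\,d\mu=\rho t$, and $1-p(t_*)$ is then the known curve for square matrices [2, 7].

## 4 Tensors of low rank

In this section the functions $p,\omega,\nu$ are those for $\rho=0$. Then $p$ is a concave increasing bijection from $[0,2)$ to $[0,1)$, and $\omega>0$ on $[0,2)$. We put $B_b=\{Z:\|Z\|_\infty^b\le\sqrt N\}$.

### 4.1 The splitting region

For $t\in(0,2)^k$ with $\sum_bp(t_b)\le1$, define $\tau(t)$ by (7). By (3), this is finite and continuous up to and including the surface $\sum_bp(t_b)=1$. Let
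$$\mathcal R=\operatorname{cl}\Big\{s\,\tau(t):\ s\ge1,\ \sum_bp(t_b)=1\Big\}\subset\mathbb R_+^k .$$
Let $t_k$ solve $p(t_k)=1/k$, and put
$$c_k=\frac{(k-1)\,t_k}{\omega(t_k)}.\tag{11}$$
Numerically, $c_2\approx1.759$ and $c_3\approx1.606$. Since $p'(0)=\omega(0)=8/(3\pi)$, we have $c_k\to9\pi^2/64\approx1.388$ as $k\to\infty$.

**Proposition 6 (Approximate splitting).** *Let $D_n(\tau)^2=d^{-1}\mathbb E\operatorname{dist}(G,\sum_b\tau_bB_b)^2$. Then $D_n(\tau)\to0$ for $\tau\in\mathcal R$, and $\liminf D_n(\tau)>0$ for all other $\tau\in\mathbb R_+^k$.*

*The set $\mathcal R$ is convex and upward closed. It contains every $\tau\ge0$ with $\max_b\tau_b\ge2$. The minimum of $\sum_b\tau_b$ on $\mathcal R$ is $\sqrt{c_k}$ and is attained on the diagonal.*

*Proof.* Each $D_n$ is convex, nonincreasing and $1$-Lipschitz for the $\ell_1$-norm. Hence $\mathcal R'=\{\tau:D_n(\tau)\to0\}$ is closed, convex and upward closed. It contains the points with $\max_b\tau_b\ge2$, by the quarter-circle law.

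Apply Proposition 4 with $X_0=0$, so that $K_b=B_b$. Equation (8) gives
$$\limsup D_n(\tau(t))\le\Big(1-\sum_bp_b\Big)\sqrt\Gamma .$$
Moreover $\sum_b\Gamma(p_b-\nu_b)\le1$. Testing against $Y$ therefore gives, for $s<1$,
$$\liminf D_n(s\tau(t))\ge(1-s)/\sqrt\Gamma .$$
By continuity both bounds extend to $\sum_bp_b=1$. For such $t$ we conclude that $s\tau(t)\in\mathcal R'$ if $s\ge1$, and that $\liminf D_n(s\tau(t))>0$ if $s<1$.

We next show that these rays cover the open orthant. The vector $\tau(t)$ is proportional to $(a(p_b))_b$, where $a=t\sqrt{1-\nu}$ is viewed as a function of $p$. We have
$$t\sqrt{1-p}\le a(p)\le t\le2p .$$
If one coordinate $p_b$ equals $1-\varepsilon$, then $a(p_b)$ is at least of order $\sqrt\varepsilon$, while the other values are $O(\varepsilon)$. So the map $(p_b)\mapsto(a(p_b))/\sum_ba(p_b)$ extends continuously to the closed simplex. It maps each face into itself, and is therefore onto, by a standard consequence of Brouwer's theorem. Preimages of interior points are interior.

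The first claim is thus proved in the open orthant. Boundary points are handled by increasing all coordinates slightly, using closedness and monotonicity. In particular $\mathcal R'=\mathcal R$.

By convexity and permutation symmetry, $\sum_b\tau_b$ is minimized at $\tau(t_k,\dots,t_k)$. There $1-k\nu=k(p-\nu)$, and (3) gives $(k\tau_b)^2=kt_k(1-p)/\omega=c_k$. ∎

### 4.2 Exact splitting

Proposition 6 leaves a remainder that is small in Euclidean norm but may have some large singular values. We show that they disappear when they are moved to a crossing matricization.

Call an orthogonal projection $P$ on the modes $c$ *$\theta$-thin* if its partial traces satisfy $\|\operatorname{Tr}_\ell P\|_\infty\le\theta n$ for all $\ell\in c$. Then $\|\operatorname{Tr}_SP\|_\infty\le\theta n^{|S|}$ for all nonempty $S\subset c$. The next proof uses a matrix version of the usual division of test vectors into sparse and spread parts.

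**Lemma 7 (Transfer).** *Fix $b\ne b'$ in $\mathcal B$ and $\theta\in(0,1)$. Let $F:V\to V$ be odd and $1$-Lipschitz, and assume the following.*

*(a) For all unit vectors $u$, both $\mathbb E\|F(G)^{b'}u\|^2$ and $\mathbb E\|u^\top F(G)^{b'}\|^2$ are at most $\theta N$.*

*(b) There is a symmetric set $\Omega$, containing $G$ w.h.p., such that for all $G_1,G_2\in\Omega$ and $Y\in V$,*
$$|\langle F(G_1)-F(G_2),Y\rangle|\le\|G_1-G_2\|\sup_{P,Q\ \theta\text{-thin}}\|\Pi^b_{P,Q}Y\| .$$

*Then $\|F(G)\|_\infty^{b'}\le C\theta^{1/4}\sqrt N$ w.h.p., where $C$ is an absolute constant.*

*Proof.* Replacing $b'$ by its complement if necessary, we may assume $q:=n^{|b\setminus b'|}\le\sqrt N$. We must bound $\langle F(G),u\otimes u'\rangle$, where $u$ and $u'$ have norm at most one and live on the modes $b'$ and $b'^c$.

The $b$-matricization of $u\otimes u'$ is a Kronecker product $U\otimes U'$ of matrices of sizes $(N/q)\times q$ and $q\times(N/q)$. Let $P,Q$ be $\theta$-thin. Tracing out $b\setminus b'$ in $P$ and $b'\setminus b$ in $Q$ gives
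$$\|P(U\otimes U')\|^2\le\theta q\|U'\|_\infty^2,\qquad\|(U\otimes U')Q\|^2\le\theta q\|U\|_\infty^2 .\tag{12}$$

Put $M=\theta^{-1/4}$. Split $u=u_1+u_2$, where $u_1$ collects the singular values of $U$ above $M/\sqrt q$, and split $u'$ in the same way. Then
$$u\otimes u'=u_1\otimes u'+u_2\otimes u_1'+u_2\otimes u_2'.$$

The matrix of $u_1$ has rank at most $q/M^2$. The unit-norm matrices with this rank bound have a $1/4$-net of size $e^{CN/M^2}$ [16, Lemma 3.1]. The supremum of a seminorm over them is at most twice its maximum over the net, because a difference of two such matrices splits into two orthogonal matrices obeying the same rank bound. Now (a), Gaussian concentration and a union bound show that the first two terms contribute at most $C(\sqrt\theta+1/M)\sqrt N$ w.h.p.

For fixed $u_2,u_2'$, the function $G\mapsto\langle F(G),u_2\otimes u_2'\rangle$ is odd. By (b) and (12), it is $M\sqrt{2\theta}$-Lipschitz on $\Omega$. Extend it from $\Omega$ to $V$ with the same Lipschitz constant and take the odd part. The result has mean zero and agrees with the original function on $\Omega$.

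The vectors $u_2$ and $u_2'$ range over symmetric convex bodies in $\mathbb R^N$. Each body has a $1/4$-net of size at most $9^N$ in its own norm, and the supremum of a bilinear form is at most twice its maximum over these nets. So the third term contributes at most $CM\sqrt{\theta N}$ w.h.p. ∎

**Theorem 8 (Sharp splitting of a Gaussian tensor).** *Fix $\eta\in(0,1)$.*

*(a) Let $\tau\in\mathcal R\cap[0,2]^k$, possibly depending on $n$. There are odd maps $Z_b:V\to V$, with Lipschitz constants bounded independently of $n$, such that $\sum_bZ_b(G)=G$ and, w.h.p.,*
$$\|Z_b(G)\|_\infty^b\le(\tau_b+\eta)\sqrt N\quad\text{for all }b\in\mathcal B.$$

*(b) There is $c>0$ such that, w.h.p., $\operatorname{dist}(G,\sum_b\tau_bB_b)\ge c\sqrt d$ for all $\tau\in\mathbb R_+^k\setminus(1-\eta)\mathcal R$.*

*Proof.* (a) For a large constant $\Lambda$, let $(Z_b)$ minimize
$$\sum_b\|Z_b\|^2+\Lambda\Big\|G-\sum_bZ_b\Big\|^2\quad\text{over }Z_b\in\tau_bB_b,$$
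and put $R=G-\sum_bZ_b$. Adding the optimality conditions for two inputs $G,G'$ gives
$$\sum_b\|Z_b-Z_b'\|^2+\Lambda\|R-R'\|^2\le\Lambda\langle R-R',G-G'\rangle .$$
So $R$ is $1$-Lipschitz and each $Z_b$ is $\sqrt\Lambda$-Lipschitz. These maps are odd and equivariant under $O(n)^L$.

The functions $D_n$ are equi-Lipschitz, so they tend to zero uniformly on $\mathcal R\cap[0,2]^k$. Hence $\mathbb E\|R\|^2\le(4k/\Lambda+o(1))d\le\varepsilon^2d$, where $\varepsilon^2=5k/\Lambda$.

Fix $b\ne b'$ and define $F$ by $F^b=R^b-\operatorname{clip}_{\eta\sqrt N}(R^b)$. This map is odd, equivariant and $1$-Lipschitz, and $\|F\|\le\|R\|$. Since $O(n)^L$ acts irreducibly on $V$, the covariances of $R$ and $F$ are multiples of the identity, at most $\varepsilon^2$. This gives hypothesis (a) of Lemma 7 with $\theta=36\varepsilon^2/\eta^2$.

To check hypothesis (b), let $\Omega$ be the set on which
$$\|R\|_\infty^{c\setminus\{\ell\}}\le3\varepsilon\sqrt{Nn}\qquad\text{for all }c\in\{b,b^c\},\ \ell\in c.\tag{13}$$
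These matricizations have size $(N/n)\times Nn$. A fixed unit vector applied from the left gives a vector of expected norm at most $\varepsilon\sqrt{Nn}$. Concentration and a $1/2$-net in $\mathbb R^{N/n}$ show that $G\in\Omega$ w.h.p.

Given $G_1,G_2\in\Omega$, let $R_s$, $s\in[0,1]$, be the segment from $R(G_1)^b$ to $R(G_2)^b$. It satisfies (13) throughout. Let $P_s,Q_s$ project onto the left and right singular vectors of $R_s$ with singular value above $\eta\sqrt N/2$. Then $P_s\preceq4R_sR_s^\top/(\eta^2N)$, and similarly for $Q_s$. By (13), both are $\theta$-thin.

The path $F_s=R_s-\operatorname{clip}_{\eta\sqrt N}(R_s)$ is Lipschitz, with speed at most $\|G_1-G_2\|$. The matrix $F_{s'}$ involves only singular vectors of $R_{s'}$ with singular value above $\eta\sqrt N$. By Wedin's perturbation theorem [18], these lie within $O(|s-s'|)$ of the ranges of $P_s$ and $Q_s$. Thus, for fixed $n$,
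$$(1-P_s)F_{s'}(1-Q_s)=O(|s-s'|^2).$$
So the derivative of $F_s$, wherever it exists, lies in the range of $\Pi^b_{P_s,Q_s}$. Integrating over $s$ gives hypothesis (b).

For $\Lambda$ large enough, Lemma 7 gives $\|F\|_\infty^{b'}\le\eta\sqrt N$ w.h.p. We now add $R-F$ to $Z_b$ and $F$ to $Z_{b'}$.

(b) The set $\mathbb R_+^k\setminus(1-\eta)\mathcal R$ is bounded. Its closure is disjoint from $\mathcal R$, because every $\tau'\ge0$ close enough to a point $\tau\in\mathcal R$ satisfies $\tau'\ge(1-\eta)\tau$. The distance is $1$-Lipschitz in $G$ and $\sqrt d$-Lipschitz in $\tau$. The claim follows from Proposition 6, Gaussian concentration and compactness. ∎

### 4.3 The statistical dimension

Now let $X_0\ne0$ be a deterministic sequence of signals. Put $r=\max_b\operatorname{rank}X_0^b$ and
$$\Delta(X_0)=\min\Big\{\Big\|\sum_b\tau_bY_b\Big\|^2:\ \tau\in\mathcal R,\ Y_b\in\partial_b\Big\}.\tag{14}$$
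This is a convex program in the variables $\tau_b$ and $\tau_bY_b$. By Proposition 6 we can scale $\tau$ down to lie in $[0,2]^k$, so the minimum is attained. Pairing with $X_0$ gives the first inequality below, and the choice $Y_b=E_b$ gives the second:
$$c_k\min_b\frac{(\|X_0\|_1^b)^2}{\|X_0\|^2}\le\Delta(X_0)\le c_k\,r.\tag{15}$$

Call a subspace *nearly thin* if it lies in the sum of the range of an $o(1)$-thin projection and a space of dimension $o(r)$.

**Proposition 9 (Matching bounds).** *Assume $r=o(N)$.*

*(a) $\delta_{\max}\ge(1-o(1))\,N\Delta(X_0)$.*

*(b) Let $\tau\in\mathcal R\cap[0,2]^k$ and $Y_b\in\partial_b$. Suppose that each $Y_b$ has nearly thin column and row spaces in its $b$-matricization. Then, for fixed $\eta\in(0,1)$ and $\lambda_b=\tau_b+2\eta$,*
$$\sqrt{\delta_{\rm sum}(\lambda)}\le\sqrt N\,\Big\|\sum_b\tau_bY_b\Big\|+(2k\eta+o(1))\sqrt{rN}.$$

*Proof.* (a) The sums in (14) form a convex set at distance $\sqrt\Delta$ from the origin. So there is a deterministic unit tensor $D$ whose inner product with each of them is at least $\sqrt\Delta$.

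Consider any point $C=\sqrt N\sum_b\tau_bY_b$ of the sum of cones. If $\tau\in(1-\eta)\mathcal R$, then
$$\|G-C\|\ge(1-\eta)\sqrt{N\Delta}-|\langle G,D\rangle| .$$
For all other $\tau$, Theorem 8(b) gives $\|G-C\|\ge c\sqrt d$ w.h.p. By (15), $N\Delta\to\infty$ and $N\Delta=o(d)$. Since $\eta$ is arbitrary, (a) follows.

(b) Let $\Pi_b=\Pi^b_{P,Q}$ be formed from the $\theta$-thin projections in the hypothesis, where $\theta\to0$. Let $\tilde\Pi_b$ be formed from the enlarged spaces, which contain the column and row spaces of $Y_b$. Then $\tilde\Pi_b-\Pi_b$ is a projection of rank $o(rN)$.

Take the splitting $G=\sum_bZ_b$ from Theorem 8(a), and put $F_b=\Pi_bZ_b$. The $Z_b$ are centered, and by the Poincaré inequality their covariance operators are bounded independently of $n$.

Let $P$ be $\theta$-thin on the modes $c$, and let $P'$ be any orthogonal projection on modes $c'\ne c$, where $|c|=|c'|=h$. Tracing out a mode in $c\setminus c'$ gives
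$$\operatorname{Tr}\big[(P\otimes1)(P'\otimes1)\big]\le\theta N\operatorname{rank}P'.\tag{16}$$
We combine this with $\Pi^b_{P,Q}\preceq P\otimes1+1\otimes Q$ in two ways, for $b'\ne b$.

First, take $P'=uu^\top$. This verifies hypothesis (a) of Lemma 7 for a fixed multiple of $F_b$, with a parameter tending to zero. Hypothesis (b) holds with $\Omega=V$. Hence $\|F_b\|_\infty^{b'}\le\eta\sqrt N$ w.h.p.

Second, let $P'$ project onto the column or row space of $X_0^{b'}$. This gives
$$\mathbb E\|T_{b'}F_b\|^2=O\big(\operatorname{Tr}[T_{b'}\Pi_b]\big)=o(rN).$$

Choose a permutation $b\mapsto b^-$ of $\mathcal B$ without fixed points. Write $Y_b=E_b+W_b$, and set
$$C_b=\lambda_b\sqrt N\,E_b+\Big[\tau_b\sqrt N\,W_b+(1-\tilde\Pi_b)Z_b+(1-T_b)F_{b^-}\Big].$$
The bracket is annihilated by $T_b$. Its first two terms have orthogonal column spaces and orthogonal row spaces, so their sum has spectral norm at most $(\tau_b+\eta)\sqrt N$ w.h.p. The third term has spectral norm at most $\eta\sqrt N$ w.h.p. Thus $C_b\in\lambda_b\sqrt N\,\partial_b$ w.h.p. Moreover,
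$$G-\sum_bC_b=-\sqrt N\sum_b(\tau_bY_b+2\eta E_b)+\sum_b(\tilde\Pi_b-\Pi_b)Z_b+\sum_bT_bF_{b^-}.$$
The last two sums have expected squared norm $o(rN)$. So the distance from $G$ to the cone obeys the claimed bound w.h.p. This distance is a $1$-Lipschitz function of $G$, so its $L^2$-norm exceeds its median by at most $O(1)$. ∎

**Theorem 10 (Threshold for arbitrary low-rank tensors).** *Let $X_0\ne0$ be any sequence of tensors whose single-mode matricizations have rank $o(n)$. Then*
$$\delta_{\max}=N\Delta(X_0)+o(rN)\qquad\text{and}\qquad\inf_\lambda\delta_{\rm sum}(\lambda)=N\Delta(X_0)+o(rN).$$

*Proof.* Let $P_\ell$ project onto the column space of $X_0^{\{\ell\}}$. The projections $\bigotimes_{\ell\in c}P_\ell$ are $o(1)$-thin, and $r=o(N)$.

The map $P_1\otimes\dots\otimes P_L$ fixes $X_0$ and increases neither the Euclidean norm nor any $\|\cdot\|_\infty^b$. It therefore maps each $\partial_b$ into itself, and the minimum in (14) is attained with all $Y_b$ in its range. Now apply Proposition 9, use (15), and let $\eta\to0$. ∎

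By (15), the error is of lower order whenever the effective ranks $(\|X_0\|_1^b/\|X_0\|)^2$ are comparable to $r$. This includes all tensors of bounded rank. The proof also shows that $\Delta(X_0)$ depends only on the Tucker core of $X_0$.

**Corollary 11 (Explicit constants).**

*(a) For product tensors, $\delta_{\max}/N$ and $\delta_{\rm sum}(1,\dots,1)/N$ tend to $c_k$. The first limit does not change if non-square matricizations are added to the maximum.*

*(b) In the random model (1) with $1\le r=o(N)$, both $\delta_{\max}/(rN)$ and $\delta_{\rm sum}(1,\dots,1)/(rN)$ tend to $c_k$ in probability.*

*Proof.* (a) Here (15) gives $\Delta=c_k$. Apply Proposition 9 with $Y_b=E_b$ and $\tau_b=\sqrt{c_k}/k$.

Adding matricizations can only decrease $\delta_{\max}$. For the converse, let $\|X_0\|=1$, and let $C=\sqrt N\sum_c\tau_cY_c$ run over the enlarged sum of cones. Then
$$\|G-C\|\ge\sqrt N\sum_c\tau_c-|\langle G,X_0\rangle|.$$
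If $\sum_c\tau_c<(1-\eta)\sqrt{c_k}$, the non-square terms have norm $O(\sqrt{d/n})$, and the square coordinates of $\tau$ lie outside $(1-\eta)\mathcal R$. Theorem 8(b) then gives a distance of order $\sqrt d$.

(b) For $|c|=h$, let $A_c$ be the $N\times r$ matrix of the normalized vectors $\bigotimes_{\ell\in c}a_j^\ell$. It has full column rank almost surely, and
$$\mathbb E\|A_c^\top A_c-1\|^2=r(r-1)/N=o(r).$$
So w.h.p. $A_c$ is within Euclidean distance $o(\sqrt r)$ of an isometry.

We have $X_0^b=NA_bJA_{b^c}^\top$, where $J$ is diagonal and $\|J-1\|_\infty=o(1)$ w.h.p. By Cauchy–Schwarz, $X_0^b/N$ is within nuclear distance $o(r)$ of a partial isometry of rank $r$. Also $\|X_0\|^2=(1+o(1))rN^2$. Thus (15) gives $\Delta=(c_k+o(1))r$.

Let $P$ project onto the eigenvectors of $A_cA_c^\top$ with eigenvalue at least $1/2$. Its range has codimension $o(r)$ in the range of $A_c$, and $P\preceq2A_cA_c^\top$. The matrix $\operatorname{Tr}_\ell(A_cA_c^\top)$ is a sum of $r$ independent rank-one projections, each with mean $(n/N)\cdot1$. By the matrix Chernoff bound [17], its norm is $O(rn/N+\log n)=o(n)$ w.h.p. Hence the range of $A_c$ is nearly thin, and Proposition 9 applies as in (a). ∎

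For $L=4$ and $\mathcal B=(\{1,2\},\{1,3\},\{1,4\})$, the constant estimated as roughly $2$ in [1] is therefore $c_3\approx1.606$ in the limit. This is smaller than the square-deal constant $6$ by a factor of more than $3.7$. By part (a), no weighted sum or maximum of nuclear norms of matricizations does asymptotically better for product tensors of order four.

## 5 Conclusion and outlook

We have determined the phase transition of convex tensor recovery with several square matricizations. For random tensors, Theorem 5 and Corollary 11 cover all ranks with $r/N\to\rho\in[0,1)$. In this whole range the unweighted sum of norms, which needs no knowledge of the signal, matches the optimally weighted maximum. Theorem 10 covers arbitrary signals of sublinear multilinear rank. The gain over a single matricization is a constant factor in the random model, and the order $rN$ remains.

Our results concern real tensors of fixed even order with equal local dimensions, and we have not obtained rates of convergence. It remains open to treat multilinear ranks proportional to $n$, where we expect Lemma 3 to need a version with a block variance profile. The regime of fixed $n$ and growing order, which is the natural one for quantum states, is also open.
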